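# Optimal Subgroups for the Generative Bootstrap Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The generative bootstrap sampler of Shin, Wang and Liu reduces the input of its generator from $n$ weights to $S$ by splitting the data into $S$ equal subgroups. The split is left arbitrary. We ask how accurately the *best* split reproduces the full weighted bootstrap. For means and exponential families with $p$ parameters, we show that the optimal large-sample total variation error is $\exp\{-\Theta(S^{1/3}\log S)\}$ when $p\le3$, is $\Theta(S^{-4})$ when $p=4$, and is $\Theta(S^{-1})$ when $p\ge5$. The upper bounds hold for general smooth convex losses. The same three rates give the distance from the Gaussian law to the closest $p$-dimensional marginal of a simplex. Additionally, for a mean of bounded continuous data with $p\le3$, an order of $(\log n/\log\log n)^3$ subgroups is necessary and sufficient to reach any polynomial accuracy $n^{-A}$.

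## 1 Introduction

The random weight bootstrap (Rubin, 1981; Newton and Raftery, 1994) quantifies uncertainty by minimizing a reweighted loss many times. The *Generative Bootstrap Sampler* (GBS) of Shin, Wang and Liu (2020) instead learns the map from the weights to the minimizer. A map with $n$ inputs is hard to train, so the GBS partitions the data into $S$ subgroups and gives one Dirichlet weight to each.

Theorem 2.2 of that paper states that the resulting total variation error vanishes as $S\to\infty$, without a rate. Sohn and Ročková (2026) give a Wasserstein bound for a random partition. Under a random partition, the bootstrap variance of a mean is asymptotically multiplied by $\chi^2_{S-1}/(S+1)$, an error of order $S^{-1/2}$. However, the partition is made after the data are seen, and it does not affect the input dimension of the generator. We therefore ask what can be gained by choosing it well. The answers are listed below.

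- **A geometric description.** The optimal error is governed by the smallest distance between the Gaussian law and a $p$-dimensional linear image of the uniform law on a simplex with $S$ vertices (Theorem 2.1).

- **Sharp rates in every dimension.** This distance is superpolynomially small for $p\le3$, with the same exponent $1/3$ in all three dimensions. It has exact order $S^{-4}$ for $p=4$ and $S^{-1}$ for $p\ge5$ (Theorem 2.2).

- **Polylogarithmic input dimension.** For means with $p\le3$, the subgroups can also reproduce the non-Gaussian corrections of the full bootstrap, to every polynomial order (Theorem 4.1).

Marginals of a simplex are B-splines, whose Gaussian limits are studied by Curry and Schoenberg (1966) and Rzeszut and Wojciechowski (2025). A *typical* one-dimensional marginal of an isotropic log-concave law in dimension $S$ is within $O(1/S)$ of the Gaussian in Kolmogorov distance; see Klartag (2026), who builds on work of Bobkov, Chistyakov and Götze. We know of no earlier rates for the best marginal of the simplex, or for the best partition.

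## 2 Optimal Subgroup Bootstrap

### 2.1 A General Form of the Problem

Let $Y_1,\dots,Y_n$ be i.i.d., let $\Theta\subset\mathbb R^p$ be open and convex, and set
$$\hat\theta_{\mathbf w}=\operatorname*{argmin}_{\theta\in\Theta}\sum_{i=1}^nw_i\,l(\theta;Y_i).$$
A dummy value is assigned when there is no unique minimizer.

The full bootstrap draws $\mathbf w\sim n\times\mathrm{Dir}(1,\dots,1)$. The subgroup bootstrap takes a partition $\mathcal I=(I_1,\dots,I_S)$ with $|I_s|=n/S$, draws $(D_1,\dots,D_S)\sim\mathrm{Dir}(1,\dots,1)$, and sets $w_i=SD_s$ for $i\in I_s$. We write $d_n(\mathcal I)$ for the total variation distance between the two laws of $\hat\theta_{\mathbf w}$, given the data.

For *knots* $u=(u_1,\dots,u_S)$ in $\mathbb R^p$, always with $\sum_su_s=0$, define
$$X_u=\sum_{s=1}^SD_su_s,\qquad \Delta_p(S)=\inf_u d_{TV}(X_u,Z),\qquad Z\sim N(0,I_p).$$

**Theorem 2.1.** *Suppose that $l$ is convex and twice continuously differentiable in $\theta$, and that $\nabla l(\theta_0;Y)$ has mean zero and finite covariance $\Sigma\succ0$. Suppose also that $\nabla^2l$ has a square-integrable envelope near $\theta_0$, and that $H=\mathbb E\nabla^2l(\theta_0;Y)\succ0$. Fix $S$ and let $n\to\infty$ through its multiples. Then, almost surely,*
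$$\limsup_n\ \min_{\mathcal I}d_n(\mathcal I)\le\Delta_p(S).$$
*If $\nabla^2l(\theta;y)$ does not depend on $y$, as for means and natural exponential families, then $\min_{\mathcal I}d_n(\mathcal I)\to\Delta_p(S)$ almost surely.*

*Proof.* See the appendix. □

**Theorem 2.2.** *For each $p$ there are $c,C>0$ such that, for all large $S$,*
$$\begin{aligned}
e^{-CS^{1/3}\log S}&\le\Delta_p(S)\le e^{-cS^{1/3}\log S}&&\text{if }p\le3,\\
cS^{-4}&\le\Delta_p(S)\le CS^{-4}&&\text{if }p=4,\\
cS^{-1}&\le\Delta_p(S)\le CS^{-1}&&\text{if }p\ge5.
\end{aligned}$$
*The lower bounds hold even if only the probabilities of half-spaces are compared.*

*Proof.* See Section 3. □

In the rest of Sections 2 and 3, $S$ is large. Constants $c,C$ never depend on $S$.

### 2.2 Moments of the Ideal Knots

We first identify the moments that the knots would need for $X_u$ to be exactly Gaussian. In one dimension this is the classical Markov–Krein correspondence (Cifarelli and Regazzini, 1990), and the answer is the Askey–Wimp–Kerov law (Askey and Wimp, 1984; Kerov, 1998; see also Mergny and Potters, 2021).

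Consider the formal power series $F_a(z)=\mathbb E(1-zZ_1)^{-a}$ and $M_a=F_{a+1}/F_a$. Gaussian integration by parts gives $zF_a'=a(F_{a+1}-F_a)=a(a+1)z^2F_{a+2}$. Hence
$$M_a=\frac1{1-(a+1)z^2M_{a+1}},\qquad M_S=1+z^2M_S+z^3M_S'+Sz^2M_S^2.\tag1$$
Write $M_S=\sum_j\mu_jz^j$. The odd coefficients vanish, and
$$\begin{gathered}\mu_2=S+1,\qquad \mu_4=2S^2+5S+3,\\ \mu_6=5S^3+22S^2+O(S),\qquad \mu_8=14S^4+93S^3+O(S^2).\end{gathered}\tag2$$

Define a linear functional by $L(x^j)=\mu_j/(2\sqrt S)^j$. As $S\to\infty$, it tends to integration against the semicircle law on $[-1,1]$, which we denote by $L_\infty$. By the continued fraction in (1), the orthonormal polynomials of $L$ satisfy
$$xp_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad p_{-1}=0,\quad p_0=1,\quad b_j=\tfrac12\sqrt{1+j/S}.\tag3$$

We extend $L$ to $\mathbb R^p$ by $L(P)=L(x^j)\,\mathbb EP(Z)/\mathbb EZ_1^j$ for $P$ homogeneous of even degree $j$, and by zero in odd degrees. This extension is rotation invariant. Finally, set
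$$v_s=\frac{u_s}{2\sqrt S},\qquad e_u(P)=\sum_{s=1}^SP(v_s)-S\,L(P).$$

**Lemma 2.3.** *The moments of $X_u$ and $Z$ agree up to order $k$ if and only if $e_u$ vanishes up to degree $k$. For fixed $k$ and $\eta=\eta_S\le1$, they differ by $O(\eta)$ if and only if $e_u(P)=O(\eta S^{j/2})$ for every monomial $P$ of degree $j\le k$.*

*Proof.* Multiplying $D$ by an independent Gamma$(S)$ variable gives i.i.d. exponentials. Thus, for a unit vector $\omega$,
$$\begin{aligned}\log\mathbb E(1-z\omega^{\mathrm T}X_u)^{-S}&=\sum_{j\ge1}\frac{(2\sqrt Sz)^j}j\sum_s(\omega^{\mathrm T}v_s)^j,\\ \log F_S(z)&=\sum_{j\ge1}\frac{(2\sqrt Sz)^j}j\,S\,L(x^j),\end{aligned}\tag4$$
where the second line follows from $zF_S'/F_S=S(M_S-1)$. Powers of linear forms span the polynomials, which proves the first claim.

Now replace $z$ by $z/S$, and write $(S)_j=S(S+1)\cdots(S+j-1)$. The coefficients of the two series are the moments times $(S)_j/(j!S^j)\asymp1$. Those of their logarithms differ by $2^jS^{-j/2}e_u((\omega^{\mathrm T}x)^j)/j$. The truncated logarithm and exponential are polynomial maps, and the Gaussian coefficients are bounded in $S$. The second claim follows. □

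### 2.3 Moments, Distances and Cubature

For a fixed $B$, call the knots *regular* if $\max_s|u_s|\le B\sqrt S$ and $\operatorname{Cov}X_u=I_p$. By (4), the latter means $\sum_su_su_s^{\mathrm T}=S(S+1)I_p$.

**Lemma 2.4.** *Let $u$ be regular. Let $X'$ be either $Z$ or $X_{u'}$, where $u'$ is regular with at least $S$ knots. Let $k\ge2$.*

*(a) If $k$ is fixed and the moments up to order $k$ differ by at most $\eta$, then $d_{TV}(X_u,X')\le C(\eta+S^{-(k-1)/2})$.*

*(b) If these moments agree, then $d_{TV}(X_u,X')\le CS(CS^{-1/4})^{k+1}+Ce^{-c\sqrt S}$, with constants free of $k$.*

**Lemma 2.5.** *Let $p=1$, and let $X_u$ have Kolmogorov distance $\varepsilon\le1/S$ from $Z$. Then:*

*(a) $|\mathbb EX_u^j-\mathbb EZ^j|\le C^jj!\,\varepsilon^{0.9}$ for all $j\ge1$;*

*(b) $|\mathbb EX_u^j-\mathbb EZ^j|\le C(\varepsilon+S^{-5})$ for $j\le8$.*

*Proof of both lemmas.* See the appendix. □

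We also use a special case of Theorem 1.1 of Dai and Feng (2019), which extends the spherical design theorem of Bondarenko, Radchenko and Viazovska (2013).

**Theorem 2.6 (Dai and Feng).** *Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$, and let $g\,d\sigma$ be a probability measure with $1/2\le g\le3/2$. For every $N\ge C_dk^{d-1}$, there are points $z_1,\dots,z_N$ on the sphere with $N^{-1}\sum_iP(z_i)=\int Pg\,d\sigma$ for all polynomials $P$ of degree at most $k$.*

## 3 Optimal Accuracy in Each Dimension

In this section, $\varepsilon$ is the half-space distance between $X_u$ and $Z$. Lemma 2.5 is applied to every direction.

### 3.1 Five or More Parameters

Take a design of degree three from Theorem 2.6, and scale it so that $|v_s|^2=L(|x|^2)$. Then $e_u$ vanishes up to degree three, and Lemma 2.4(a) gives $\Delta_p(S)\le C/S$.

Conversely, suppose that $\varepsilon=o(1/S)$ along a sequence. Lemmas 2.5(b) and 2.3 give $e_u(P)=o(S)$ for $P=(|x|^2-p/4)^2$. By (2),
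$$L(P)\to\frac{p(p+2)}{24}-\frac{p^2}{16}=\frac{p(4-p)}{48}<0.$$
This contradicts $\sum_sP(v_s)\ge0$.

### 3.2 Four Parameters

The last limit vanishes at $p=4$, so most of the $v_s$ must be near the unit sphere. The rate is decided by the few that are not.

Put $\delta(x)=1-|x|^2$. By (2), $L(|x|^{2j})=1+\gamma_j/S+O(S^{-2})$, with $(\gamma_1,\dots,\gamma_4)=(1,\frac52,\frac{22}5,\frac{93}{14})$. Therefore
$$SL(\delta)=-1,\qquad SL(\delta^2)\to\frac12,\qquad SL(\delta^3)\to\frac1{10},\qquad SL(\delta^4)\to\frac3{70}.\tag5$$

**Lower bound.** Suppose that $\varepsilon=o(S^{-4})$ along a sequence. Lemmas 2.5(b) and 2.3 give $e_u(P)\to0$ up to degree eight. Thus, for $\deg P\le4$,
$$\sum_s\delta(v_s)^2P(v_s)\to\mathcal N(P):=\lim SL(\delta^2P).$$
The functional $\mathcal N$ is rotation invariant and is determined by (5).

An $\mathcal N$-orthogonal basis of the quadratic polynomials consists of $1$, $\delta-\frac15$, the four coordinates, and nine quadratic harmonics that are orthonormal on the sphere. Their squared norms are $\frac12$, $\frac4{175}$, $\frac1{10}$ and $\frac{12}{35}$, respectively. The reproducing kernel therefore has diagonal
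$$K(x,x)=2+\tfrac{175}4\left(\delta-\tfrac15\right)^2+10|x|^2+\tfrac{105}4|x|^4=40-80\delta+70\delta^2.$$

Convergence of the Gram matrix gives $\sum_s\delta(v_s)^2q(v_s)^2\le(1+o(1))\,\mathcal N(q^2)$, uniformly over quadratic $q$. Taking $q=K(\cdot,v_s)$ yields, uniformly in $s$,
$$f(\delta(v_s))\le1+o(1),\qquad\text{where } f(t)=t^2(40-80t+70t^2).$$
The function $f$ increases on $[0,\infty)$, and $f(1/5)=1.072$. Hence $\limsup\max_s\delta(v_s)<1/5$. But then
$$\frac1{10}=\lim\sum_s\delta(v_s)^3<\frac15\lim\sum_s\delta(v_s)^2=\frac1{10},$$
a contradiction.

**Upper bound.** We put the $v_s$ on three spheres of radii $r_i=\sqrt{1-\delta_i}$, $i=0,1,2$. These carry $8$, $N_1=\lfloor S/2\rfloor-4$ and $N_2=S-8-N_1$ points. We require
$$8\delta_0^m+N_1\delta_1^m+N_2\delta_2^m=SL(\delta^m),\qquad m=1,2,3.\tag6$$

For $\delta_0\in[0.2,0.24]$ we have $8\delta_0^2\le0.461$. The first two equations thus prescribe a two-point law with mean $O(1/S)$ and variance of order $1/S$. They have a solution, continuous in $\delta_0$, with $\delta_1,\delta_2=O(S^{-1/2})$ and $\delta_1-\delta_2\asymp S^{-1/2}$. The left side of the third equation is $8\delta_0^3+O(S^{-1/2})$. Since $8(0.2)^3<0.1<8(0.24)^3$, the intermediate value theorem solves (6).

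Place the eight inner points at distance $r_0$ along the coordinate axes, in both directions. Let $\chi$ range over an orthonormal basis of homogeneous harmonic polynomials of degrees $1$ to $9$. Let $a(\chi)$ be the sum of $\chi$ over the eight points, which vanishes when $\deg\chi\le3$.

Define $\lambda_1,\lambda_2=O(\sqrt S)$ by $\lambda_1+\lambda_2=1$ and $\lambda_1\delta_1+\lambda_2\delta_2=\delta_0$. For $i=1,2$, apply Theorem 2.6 with $N_i$ points, degree nine, and density
$$g_i=1-\frac{\lambda_i}{N_i}\sum_\chi r_i^{-\deg\chi}a(\chi)\,\chi=1+O(S^{-1/2}).$$
Scale the resulting points by $r_i$. The sum of $\chi$ over them is $-\lambda_ia(\chi)$, so
$$e_u(\delta^m\chi)=a(\chi)\,(\delta_0^m-\lambda_1\delta_1^m-\lambda_2\delta_2^m).$$
This is zero if $\deg\chi\le3$ or $m\le1$, and it is $O(1)$ otherwise. Also $e_u(\delta^m)=0$ for $m\le3$, and $e_u(\delta^4)=O(1)$.

Hence $e_u$ vanishes up to degree seven and is $O(1)$ on monomials of degrees eight and nine. Lemmas 2.3 and 2.4(a), with $k=9$, give $\Delta_4(S)\le CS^{-4}$.

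### 3.3 At Most Three Parameters

Projection shows that $\Delta_p(S)$ is nondecreasing in $p$. It suffices to prove the lower bound for $p=1$ and the upper bound for $p=3$.

**Lower bound.** We adapt the obstruction to equal-weight quadrature due to Bernstein (1937). Let $m=\lceil4S^{1/3}\rceil$, and suppose that $\varepsilon\le S^{-Am}$ for a large constant $A$.

On power series truncated at degree $4m$, use the submultiplicative norm $\|\sum a_jz^j\|=\sum|a_j|\rho^j$, with $\rho=c/S$. By Lemma 2.5(a), the series $\mathbb E(1-zX_u)^{-S}$ and $F_S$ are within $1/2$ of one and within $\varepsilon^{0.9}$ of each other. Their logarithms thus differ by at most $2\varepsilon^{0.9}$, and (4) gives $|e_u(x^j)|\le\varepsilon^{0.9}S^{4m}$ for $j\le4m$.

By (3), the absolute coefficients of $p_j$ sum to at most $3^j$. For large $A$, the matrix
$$\Big(S^{-1}\sum_sp_i(v_s)p_j(v_s)\Big)_{0\le i,j\le2m}$$
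is therefore within $S^{-2}$ of the identity in operator norm. In particular,
$$\sum_{j\le2m}p_j(v_s)^2\le2S\qquad\text{for every }s.\tag7$$

Let $\vartheta=\pi/m$, and let $q$ be proportional to $\sum_{j=1}^m\sin\big(\frac{\pi j}{m+1}\big)p_{m-1+j}$, with $L(q^2)=1$. By (3), $L(xq^2)\ge2b_m\cos\frac\pi{m+1}$ and $L(x^2q^2)\le C$. Hence
$$S^{-1}\sum_s(v_s-2b_m\cos\vartheta)\,q(v_s)^2\ge cm^{-3}-CS^{-2}>0.$$
So some $v=v_s$ satisfies $v\ge2b_m\cos\vartheta$.

The ratios $r_j=b_jp_j(v)/p_{j-1}(v)$ obey $r_1=v$ and $r_{j+1}=v-b_j^2/r_j$. Since $b_j\le b_m$ for $j\le m$, induction gives
$$r_j\ge b_m\frac{\sin((j+1)\vartheta)}{\sin(j\vartheta)},\qquad 1\le j\le m-2.$$
Thus $p_j(v)\ge\sin((j+1)\vartheta)/\sin\vartheta$, and
$$\sum_{j\le m-2}p_j(v)^2\ge\frac m{2\sin^2\vartheta}\ge\frac{m^3}{2\pi^2}>3S.$$
This contradicts (7).

**Upper bound.** We show that moments can be matched up to the same order $S^{1/3}$. Below, $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$.

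**Lemma 3.1.** *If $q$ is an even polynomial of degree at most $2k$ and $416k^3\le S$, then $|L(q)-L_\infty(q)|\le4\|q\|_\infty/S$.*

*Proof.* Let $G=L\big(\xi/(1-2x\xi)\big)=\xi M_S(\xi/\sqrt S)$. By (1), $G=\xi+\xi G^2+\xi^3G'/S$. Substitute $\xi=w/(1+w^2)$, $y=w^2$ and $t=y/(1-y)$. The generating function of the Chebyshev polynomials $T_j$ gives
$$G=w\{1+(1+t)\tau\},\qquad \tau=2\sum_{i\ge1}(L-L_\infty)(T_{2i})\,y^i.$$
The equation for $G$ becomes
$$\tau=t(1+t)\tau^2+\frac tS\Big(1+2t(1+t)\frac d{dt}\Big)\{1+(1+t)\tau\}.$$

Write $\tau=\sum_{j\ge1}S^{-j}\tau_j(t)$, so that $\tau_1=t$. By induction, $\tau_j$ has nonnegative coefficients and contains only powers $t^d$ with $j\le d\le3j-2$. Moreover,
$$\tau_j(1)\le2\sum_{i=1}^{j-1}\tau_i(1)\tau_{j-i}(1)+24j\,\tau_{j-1}(1).$$
Since $\sum_{i=1}^{j-1}i!(j-i)!\le j!$, this gives $\tau_j(1)\le26^{j-1}j!$.

Write $q(\cos\phi)=\sum_{i=0}^kq_i\cos2i\phi$. Then $2(L-L_\infty)(q)=\sum_{i\ge1}q_i[y^i]\tau$, and $[y^i]t^d=\binom{i-1}{d-1}$. Szegő's inequality (Zygmund, 1959, Chapter X) states that multiplying the $i$-th coefficient of a cosine polynomial of degree $k$ by $i$ increases its supremum norm by a factor of at most $k$. Hence $|\sum_{i\ge1}i^rq_i|\le2k^r\|q\|_\infty$ for all integers $r\ge0$. Expanding the binomial coefficient in powers of $i$ gives
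$$\Big|\sum_{i\ge1}q_i\binom{i-1}{d-1}\Big|\le\frac{2(2k)^{d-1}}{(d-1)!}\|q\|_\infty$$
for $d\le k$, and the left side vanishes for $d>k$. Therefore
$$|(L-L_\infty)(q)|\le\frac{\|q\|_\infty}S\sum_{j\ge1}j\Big(\frac{208k^3}S\Big)^{j-1}\le\frac{4\|q\|_\infty}S.\qquad□$$

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^4$. Its one-dimensional marginals are semicircular. We regard polynomials on $\mathbb R^3$ as functions of the first three coordinates.

**Corollary 3.2.** *If $P$ is a polynomial on $\mathbb R^3$ of degree at most $2k$ and $416k^3\le S$, then*
$$\Big|L(P)-\int P\,d\sigma\Big|\le\frac{Ck^3}S\int|P|\,d\sigma.$$

*Proof.* Averaging over $O(3)$ preserves the left side and does not increase the right side. We may thus take $P=f(|x|)$, with $f$ an even polynomial.

Let $q=(rf(r))'$. For $\omega$ uniform on the sphere of $\mathbb R^3$, the variable $\omega^{\mathrm T}x$ is uniform on $[-|x|,|x|]$. So $P(x)=\mathbb E_\omega q(\omega^{\mathrm T}x)$, and the left side equals $|(L-L_\infty)(q)|$.

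With $Q=r^2f$, we have $\int|P|\,d\sigma=\frac2\pi\int_0^\pi|Q(\sin\phi)|\,d\phi$. Bounding each Fourier coefficient gives $\|Q\|_\infty\le Ck\int|P|\,d\sigma$. Finally,
$$q(r)=(Q/r)'=\int_0^1sQ''(sr)\,ds.$$
Markov's inequality for $|r|\ge1/2$ and Bernstein's inequality for $|r|\le1/2$ give $\|q\|_\infty\le Ck^2\|Q\|_\infty$. Lemma 3.1 completes the proof. □

Now choose $k=\lfloor cS^{1/3}\rfloor$, with $c$ so small that the corollary applies and its factor is at most $1/2$. By the Hahn–Banach theorem, there is a function $g$ with $|g-1|\le1/2$ and $L(P)=\int Pg\,d\sigma$ up to degree $2k$. Taking $P=1$ shows that $g$ is a density.

Apply Theorem 2.6 with $S$ points, and let $v_s$ be their projections to $\mathbb R^3$. Then $e_u$ vanishes up to degree $2k$, and the knots are regular. Lemmas 2.3 and 2.4(b) give $\Delta_3(S)\le e^{-cS^{1/3}\log S}$. This completes the proof of Theorem 2.2.

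## 4 An Extension to a Growing Number of Subgroups

Theorem 2.1 keeps $S$ fixed, so its target is asymptotically Gaussian. We now let $S$ grow and approximate the full bootstrap itself.

**Theorem 4.1.** *Let $p\le3$ and $l(\theta;y)=|\theta-y|^2$. Suppose that the $Y_i$ are bounded and have a bounded density. Put $\ell_n=(\log n/\log\log n)^3$. For every $A>0$ there are $c_A,C_A>0$ such that, as $n\to\infty$ with $S=S_n$ dividing $n$,*
$$\mathbb P\Big(\min_{\mathcal I}d_n(\mathcal I)\le n^{-A}\Big)\to\begin{cases}1&\text{if }C_A\ell_n\le S\le(\log n)^4,\\0&\text{if }S\le c_A\ell_n.\end{cases}$$

*Proof.* See the appendix. □

For $p\ge4$, the proof of the second case shows that $S$ must grow at least as a power of $n$.

## 5 Discussion

We determined the order of the best accuracy that a choice of subgroups can give. At $p=4$, and for $p\le3$, the obstruction is that every subgroup carries the same mass $1/S$. For $p\ge5$, the fourth moments already cannot be matched.

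The results concern the exact generator, so they do not include the training error of a neural network. They are asymptotic, and we have not evaluated the gain at the default $S=100$. The lower bounds for the bootstrap assume equal subgroups, uniform Dirichlet weights, and a Hessian that is free of the data. In regression, a partition can also unbalance the subgroup Hessians, and we do not know whether this improves the rates.

## Appendix

### A.1 Two Bounds on the Laplace Transform

Let $\Lambda_u(\zeta)=\mathbb E\exp(\zeta^{\mathrm T}X_u)$ for $\zeta\in\mathbb C^p$. Put $\beta_s=\zeta^{\mathrm T}u_s/S$ and $R=\max_s|u_s|$. The Hermite–Genocchi formula for divided differences gives
$$\Lambda_u(\zeta)=\frac{(S-1)!}{2\pi iS^{S-1}}\oint\frac{e^{Sw}\,dw}{\prod_s(w-\beta_s)}.\tag8$$
This is a rank-one spherical integral, as studied by Guionnet and Maïda (2005).

**Cumulants.** Suppose that all $|\beta_s|\le\eta$, a small absolute constant. The function $h(w)=-S^{-1}\sum_s\log(1-\beta_s/w)$ and its first three derivatives are $O(\eta)$ on $|w|\ge1/2$. By Rouché's theorem, $w-1+wh'(w)$ has a zero $w_0=1+O(\eta)$.

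On the circle $w=w_0e^{i\phi}$, (8) is a nonzero multiple of $\int_{-\pi}^\pi e^{Sg(\phi)+i\phi}d\phi$, where
$$g(\phi)=w_0(e^{i\phi}-1)-i\phi+h(w_0e^{i\phi})-h(w_0).$$
Here $g(0)=g'(0)=0$, $g''=-e^{i\phi}+O(\eta)$ and $g'''=O(1)$. In particular, $\operatorname{Re}g\le-\phi^2/10$. Replacing the integrand by $e^{Sg''(0)\phi^2/2}$ changes the integral by at most
$$C\int(|\phi|+S|\phi|^3)e^{-S\phi^2/10}d\phi=O(1/S).$$
The new integral has modulus of order $S^{-1/2}$.

Thus $\Lambda_u$ has no zeros on $|\zeta|\le\eta S/R$, where also $\log|\Lambda_u|\le\eta S$. Expand $\log\Lambda_u=\sum_j\kappa_j$ into homogeneous terms. The Borel–Carathéodory inequality gives
$$|\kappa_j(\zeta)|\le S\,(CR|\zeta|/S)^j.\tag9$$

**Decay.** Suppose that $R\le B\sqrt S$ and $S^2I\preceq\sum_su_su_s^{\mathrm T}\preceq2S^2I$. Let $\zeta=y+it$ with $|y|=1$, and move the contour in (8) to $w=1+ir$.

Put $x_s=r-\operatorname{Im}\beta_s$ and $Q=r^2+|t|^2/S$. The numbers $\operatorname{Re}\beta_s=O(S^{-1/2})$ sum to zero, and their squares sum to at most two. Hence
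$$\prod_s|w-\beta_s|^{-1}\le C\prod_s(1+x_s^2/4)^{-1/2}.$$
We have $\sum_sx_s^2\ge SQ$ and $x_s^2\le(1+B^2)Q$. By concavity of the logarithm, the last product is at most $(1+Q/4)^{-cS}$. Stirling's formula and integration over $r$ give
$$|\Lambda_u(y+it)|\le C\Big(1+\frac{|t|^2}{4S}\Big)^{-cS}.\tag{10}$$

### A.2 Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* Let $\Lambda'$ be the Laplace transform of $X'$. Fourier inversion with $y=x/|x|$ bounds the difference of the densities at $x$ by $e^{-|x|}\int|\Lambda_u-\Lambda'|(y+it)\,dt$. By (10),
$$d_{TV}(X_u,X')\le C\sup_{|y|=1}\int_{|t|\le S^{1/4}}|\Lambda_u-\Lambda'|(y+it)\,dt+Ce^{-c\sqrt S}.\tag{11}$$
By (9), both laws have $|\kappa_j(\zeta)|\le S(C|\zeta|/\sqrt S)^j$ for $j\ge3$. On the range of integration, these terms sum to at most $|\zeta|^2/4$. Hence
$$|\Lambda_u-\Lambda'|\le Ce^{-|t|^2/4}\sum_{j\ge3}|\kappa_j-\kappa_j'|.$$
The terms with $j>k$ sum to at most $4S(C|\zeta|/\sqrt S)^{k+1}$. The others sum to at most $C\eta|\zeta|^k$ in case (a), and they vanish in case (b). Integration proves both claims. □

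*Proof of Lemma 2.5.* The law of $X_u$ is log-concave, and so is its survival function. That function is at least $0.4$ at zero and at most $0.2$ at one. The same holds for $-X_u$, so $\mathbb P(|X_u|>x)\le Ce^{-cx}$. The two distribution functions therefore differ by at most $C\varepsilon^{0.9}e^{-c|x|}$. Integration by parts proves (a).

By (a) and Lemma 2.3, $\sum_sv_s^4\le CS^{1.1}$, so $R/S=o(S^{-1/5})$. By (9), for real $|t|\le1$,
$$\psi(t):=\log\Lambda_u(it)+t^2/2=\sum_{j\le29}a_jt^j+O(S^{-5}).$$
The bound on the distribution functions gives $e^\psi-1=O(\varepsilon^{0.9})$. Hence $\psi=e^\psi-1+O(\varepsilon^{1.8})$.

For a fixed smooth $g$ supported in $[-1,1]$, we have $\int g\,(e^\psi-1)\,dt=\mathbb Ef(X_u)-\mathbb Ef(Z)$, where $f(x)=\int g(t)e^{t^2/2+itx}dt$. Since $f'$ is integrable, this is $O(\varepsilon)$. Choosing functions $g$ biorthogonal to $1,t,\dots,t^{29}$ gives $a_j=O(\varepsilon+S^{-5})$. Up to constant factors, the $a_j$ are the differences of the cumulants, which proves (b). □

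### A.3 Proof of Theorem 2.1

We use two standard facts. The first is a rounding argument in the style of Beck and Fiala (1981).

**Rounding.** Let $z_i\in\mathbb R^q$, and let $x_{is}\ge0$ have row sums one and integer column sums $n_s$. Then some partition has $|I_s|=n_s$ and
$$\Big|\sum_{i\in I_s}z_i-\sum_ix_{is}z_i\Big|\le2(q+1)S\max_i|z_i|.\tag{12}$$
Indeed, consider the polytope of nonnegative arrays with the same row sums and the same values of $\sum_ix_{is}(1,z_i)$. A vertex has at most $(q+1)S$ fractional rows. Assign those rows arbitrarily so as to fill the sizes.

**Linearization.** Let $\xi_n\to\xi$ in total variation, where $\xi$ has a continuous density on an open convex set. Let $a_n$ be bounded, and suppose that $\Psi_n(x,h)-(a_n+Ux+Hh)\to0$ locally in $C^1$. By the implicit function theorem, $\Psi_n(x,\cdot)$ has a zero $h_n(x)$ with $h_n(x)+H^{-1}(a_n+Ux)\to0$ locally in $C^1$. If $U$ is onto, then
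$$d_{TV}\big(h_n(\xi_n),\,-H^{-1}(a_n+U\xi)\big)\to0.$$
To see this, append linear coordinates that make the limiting map invertible. Then change variables on compact convex subsets and apply Scheffé's lemma.

Let $\hat\theta$ be the unweighted estimator, $\psi_i=\nabla l(\hat\theta;Y_i)$ and $H_i=\nabla^2l(\theta_0;Y_i)$. Convexity and the strong law give, almost surely,
$$\hat\theta\to\theta_0,\qquad \hat\Sigma:=n^{-1}\sum_i\psi_i\psi_i^{\mathrm T}\to\Sigma,\qquad \max_i(|\psi_i|+\|H_i\|)=o(\sqrt n).$$
They also give $n^{-1}\sum_i\sup_{|h|\le M}\|\nabla^2l(\hat\theta+h/\sqrt n;Y_i)-H_i\|\to0$ for every $M$. We condition on such data. By convexity, $h_{\mathbf w}=\sqrt n(\hat\theta_{\mathbf w}-\hat\theta)$ is the zero of
$$\Psi_n=n^{-1/2}\sum_iw_i\nabla l(\hat\theta+h/\sqrt n;Y_i).$$

*The full bootstrap.* By scale invariance, we may use i.i.d. exponential weights $E_i$. Take small disjoint balls around $p$ linearly independent support points of $\nabla l(\theta_0;Y)$. Let $J_g$ index the observations whose score lies in ball $g$. The averages $n^{-1}\sum_{J_g}\psi_i$ converge to the columns of an invertible matrix $U$.

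Write the mean of the $E_i$ over $J_g$ as $1+\xi_{n,g}/\sqrt n$. Let $\tilde E_i$ be $E_i$ divided by this mean on $J_g$, and $E_i$ elsewhere. Then $\xi_n$ is independent of $\tilde E$, and it converges in total variation to a nondegenerate Gaussian $\xi$.

Given $\tilde E$, linearization applies in probability, with $a_n=n^{-1/2}\sum_i\tilde E_i\psi_i$. Lindeberg's theorem gives $a_n+U\xi\Rightarrow N(0,\Sigma)$, which also shows that $a_n$ is tight. The fixed independent Gaussian summand makes this convergence hold in total variation. Hence $h_{\mathbf w}\to-H^{-1}\Sigma^{1/2}Z$ in total variation.

*A good partition.* Knots that do not span $\mathbb R^p$ give distance one, so fix knots $u$ that span. Set
$$x_{is}=S^{-1}\big(1+n^{-1/2}\psi_i^{\mathrm T}\hat\Sigma^{-1}\Sigma^{1/2}u_s\big).$$
These numbers are eventually nonnegative, with row sums one and column sums $n/S$. Applying (12) to $z_i=(\psi_i,H_i)$ gives a partition with
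$$u_s^{(n)}:=\frac S{\sqrt n}\Sigma^{-1/2}\sum_{I_s}\psi_i\to u_s,\qquad \frac Sn\sum_{I_s}H_i\to H.$$
Linearization with $\xi=(D_1,\dots,D_{S-1})$ gives $h_{\mathbf w}\to-H^{-1}\Sigma^{1/2}X_u$ in total variation. So $d_n(\mathcal I)\to d_{TV}(X_u,Z)$, which proves the upper bound.

*An arbitrary partition.* If the Hessian is free of $y$, every partition has $\Psi_n=\Sigma^{1/2}X_{u^{(n)}}+Hh+o(1)$, locally uniformly in $h$. If $u^{(n)}\to u$ along a subsequence, then $h_{\mathbf w}\Rightarrow-H^{-1}\Sigma^{1/2}X_u$. Lower semicontinuity of total variation gives $\liminf d_n\ge\Delta_p(S)$.

If instead $\max_s|u_s^{(n)}|\to\infty$, the rescaled knots have a nonzero subsequential limit $\bar u$, and $X_{\bar u}\ne0$ almost surely. So $|X_{u^{(n)}}|\to\infty$ in probability, $h_{\mathbf w}$ leaves every compact set, and $d_n\to1$. □

### A.4 Proof of Theorem 4.1

Assume that $\mathbb EY=0$, and let $\hat\Sigma$ be the empirical covariance. Standardize both bootstraps by $\theta\mapsto\sqrt{n+1}\,\hat\Sigma^{-1/2}(\theta-\bar Y)$. The subgroup bootstrap is then exactly of the form $X_u$. With probability tending to one, the full bootstrap $X'$ has $n$ regular knots.

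*Necessity.* Lemma 2.4(a) with $k=2$ gives $d_{TV}(X',Z)\le Cn^{-1/2}$. So $d_n(\mathcal I)\ge\Delta_p(S)-Cn^{-1/2}$ for every partition, and Theorem 2.2 settles all large $S$. For fixed $S$ we have $\Delta_p(S)>0$: unbounded knots send $|X_u|$ to infinity, and bounded knots give bounded support.

*Choice of the knots.* Let $k=\lceil A\ell_n^{1/3}\rceil$, so that $C^k=n^{o(1)}$. Define a functional $L'$ on polynomials by $L'(1)=1$ and
$$\log\mathbb E(1-z\omega^{\mathrm T}X')^{-S}=\sum_{j\ge1}\frac{(2\sqrt Sz)^j}j\,S\,L'((\omega^{\mathrm T}x)^j).$$
This is consistent, since the $j$-th coefficient is a homogeneous polynomial of degree $j$ in $\omega$.

For a unit $\omega$, write $\mathbb Ee^{\zeta\omega^{\mathrm T}X'}=e^{\zeta^2/2}\sum_ma_m\zeta^m$. By (9), $\sum_{m\ge1}|a_m|S^{m/2}\le CS^{3/2}n^{-1/2}$. Every polynomial $q$ satisfies $\mathbb Eq(\omega^{\mathrm T}X')=\sum_ma_m\mathbb Eq^{(m)}(Z_1)$, so
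$$\frac{\mathbb E(1-z\omega^{\mathrm T}X')^{-S}}{F_S}=\sum_ma_m(S)_m\,z^m\,M_S\cdots M_{S+m-1}.$$

Use the series norm of Section 3.3, truncated at degree $2k$, with $\rho=1/(8\sqrt S)$. The continued fraction in (1) bounds the $j$-th coefficient of $M_a$ by $(4(a+j))^{j/2}$. So $\|M_{S+i}\|\le2$ for $i\le2k$, and the ratio above is within $CS^{3/2}n^{-1/2}$ of one. Taking logarithms and polarizing, $|(L'-L)(P)|\le C^k\sqrt{S/n}$ for monomials of degree at most $2k$.

The absolute coefficients of a polynomial of that degree sum to at most $C^k\int|P|\,d\sigma$. This follows from a Legendre expansion on $[-\frac12,\frac12]^p$, where the marginal density of $\sigma$ is bounded below. With Corollary 3.2 and $C_A$ large, we obtain
$$\Big|L'(P)-\int P\,d\sigma\Big|\le\frac12\int|P|\,d\sigma.$$
As in Section 3.3, there are regular knots with $|u_s|\le2\sqrt S$ for which $X_u$ and $X'$ have the same moments up to order $2k$. Lemma 2.4(b) gives $d_{TV}(X_u,X')\le n^{-3A/2+o(1)}$.

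*Pools for fine adjustment.* We use the density of random subset sums, in the spirit of Lueker (1998). Put $\eta=n^{-A-1}$ and $N=\lceil n^{1/4}\rceil$. Fix $m$ so large that $N^{m-1}\ge\eta^{-p}$ and that the density of $Y_1+\dots+Y_m$ is bounded below on the ball of radius two. The latter is possible by the local limit theorem.

Take $m$ batches of $N$ observations and a point $x$ with $|x|\le1$. Let $W$ count the ways to choose one observation per batch with sum within $\eta$ of $x$. Then $\mathbb EW\ge cN^m\eta^p\ge cN$. Two distinct choices both succeed with probability at most $C\eta^{2p}$, and at most $mN^{2m-1}$ pairs of choices are dependent. Chebyshev's inequality gives $\mathbb P(W=0)\le C/N$.

Let a *pool* consist of $m$ independent copies of this arrangement, and take a union bound over an $\eta$-net. With probability $1-O(1/N)$, every point of the unit ball is within $2\eta$ of a sum of $m$ members of the pool. Reserve $S^2$ pools for each subgroup $s<S$, and let $J$ index the unreserved observations. With probability tending to one, all the pools have this property.

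*Construction of the partition.* The knots $u$ correspond to the subgroup sums
$$t_s=\frac nS\Big(\bar Y+\frac{\hat\Sigma^{1/2}u_s}{\sqrt{n+1}}\Big).$$
For $s<S$, put $n_s=n/S-mS^2$ and $t_s'=t_s$. Define $n_S$ and $t_S'$ by $\sum_sn_s=|J|$ and $\sum_st_s'=\sum_JY_i$. For $i\in J$, set
$$x_{is}=\frac{n_s}{|J|}+(Y_i-\bar Y_J)^{\mathrm T}V^{-1}(t_s'-n_s\bar Y_J),\qquad V=\sum_J(Y_i-\bar Y_J)(Y_i-\bar Y_J)^{\mathrm T}.$$
With probability tending to one, the second term is $O(n^{-0.4})$, so $x_{is}\ge0$. The row sums are one, the column sums are $n_s$, and $\sum_ix_{is}Y_i=t_s'$.

By (12), $J$ has a partition with sizes $n_s$ and sums within $CS\le S^2$ of $t_s'$. For $s<S$, let each of its $S^2$ pools supply $m$ observations that correct a $1/S^2$ share of the residual. Put all unused observations in subgroup $S$.

Every subgroup now has size $n/S$ and sum within $2S^3\eta$ of $t_s$. The resulting knots $\tilde u$ satisfy $|\tilde u_s-u_s|\le\eta$. Bound (10) holds for $\tilde u$, and
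$$|\Lambda_u-\Lambda_{\tilde u}|(y+it)\le C\eta\,|y+it|\,\Lambda_u(y)\le C\eta\,|y+it|.$$
Thus (11) gives $d_{TV}(X_u,X_{\tilde u})\le CS\eta+Ce^{-c\sqrt S}=o(n^{-A})$. The triangle inequality completes the proof. □
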